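\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Klo}{\underline{K_f}}
\newcommand{\Kup}{\overline{K_f}}

\title{A Short Proof of the Detection Theorem for\\
Lower Dimensional Zero-Density Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A density can vanish on a lower dimensional set without creating a hole in its
support. Luo, MacEachern and Peruggia showed that a growing sample still reveals
such a set: in a suitable sequence of coverings by shrinking balls, the balls
meeting the set are empty and those far from it are occupied, with probability
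tending to one. In this paper, their theorem is proved by two elementary
estimates, neither of which refers to the covering. The proof needs no
concentration inequality, no case distinctions and no count of covering balls.
It applies to all balls of the given radius at once, under weaker rate
conditions, and carries over directly to non-compact supports. For a family of
power-law densities, the resulting conditions are also shown to be necessary.
\end{abstract}

\section{Introduction}

This paper concerns the detection, from independent and identically distributed
(i.i.d.) data, of the set $S_0$ on which a continuous density $f$ vanishes within
its support. When $S_0$ is lower dimensional, observations come arbitrarily close
to it, and it is distinguished only by how slowly they do so. The main theorem of
Luo, MacEachern and Peruggia \cite[Theorem 3.11]{LMP} makes this precise. Cover
the support by balls of radius $r(n)$, where $n$ is the sample size. Under
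conditions on the density, the coverings and the rates, the balls meeting $S_0$
are empty, while those centered at least $\epsilon(n)$ away from $S_0$ are
occupied, with probability tending to one.

\begin{example}\label{ex:segment}
The running example of \cite{LMP} is the segment
$S_0=\{\frac12\}\times[\frac14,\frac34]$, with $f$ proportional on $[0,1]^2$ to
the fourth power of the distance to $S_0$. Let $r(n)$ and $\epsilon(n)$ have
orders $n^{-\eta}$ and $n^{-\psi}$. The theorem of \cite{LMP} gives detection
when $\eta>\frac15$ and $2\eta+4\psi<\frac12$. The argument below gives it when
$\eta>\frac15$ and $2\eta+4\psi<1$, and neither inequality can be relaxed.
\end{example}

Our approach is to set the covering aside. Every ball meeting $S_0$ lies in one
thin neighborhood of $S_0$, whose expected number of observations tends to zero.
Every distant ball contains a cell of one grid, and the cells that arise in this
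way are too heavy to be missed. The only obstacle is that a distant ball can reach
into the $\epsilon(n)$-neighborhood of $S_0$, where the lower bound assumed for
$f$ at sample size $n$ does not apply. In \cite{LMP} this is handled by a second
lower bound on $f$ and a further rate condition. We use the first bound again, at
sample size $kn$ for a fixed integer $k$.

Section~\ref{sec:example} shows the two estimates in dimension one.
Section~\ref{sec:main} states the theorem for a compact support, and
Section~\ref{sec:noncompact} treats non-compact supports.
Section~\ref{sec:connections} discusses sharpness and earlier work, and
Section~\ref{sec:conclusions} concludes. The whole proof of the main theorem is in
Appendix~\ref{app:proof}, which relies only on the definitions in
Section~\ref{sec:main}.

\section{An Illustrative Example}\label{sec:example}

Take $f(x)=\frac32x^2$ on $[-1,1]$, as in \cite[Section 2]{LMP}, so that
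$S_0=\{0\}$. Divide the interval into bins of width $h\le\epsilon$.

The bins meeting $S_0$ lie in $[-h,h]$, which has mass $h^3$. The probability that
any of them is occupied is therefore at most $nh^3$. A bin centered at least
$\epsilon$ away from $S_0$ has mass at least $p=\frac38h\epsilon^2$. Since the
total mass is one, there are at most $1/p$ such bins, and the probability that any
of them is empty is at most $p^{-1}(1-p)^n\le p^{-1}e^{-np}$.

If $h$ and $\epsilon$ have orders $n^{-\eta}$ and $n^{-\psi}$, both probabilities
tend to zero when $3\eta>1$ and $\eta+2\psi<1$. The general proof consists of the
same two computations.

\section{Main Result for Compact Support}\label{sec:main}

Let $X_1,\dots,X_n$ be i.i.d.\ with Lebesgue density $f$ on $\R^d$, and let
$M=[0,1]^d$. The \emph{mass} of a Borel set $A$ is $\mu(A)=\int_Af$, and $A$ is
\emph{empty} if it contains none of $X_1,\dots,X_n$. We write $a_n\lesssim b_n$,
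or $b_n\gtrsim a_n$, if $a_n\le Cb_n$ for a constant $C$ and all large $n$. We
write $a_n\asymp b_n$ if $a_n\lesssim b_n\lesssim a_n$; this is the relation
denoted $a_n\sim O(b_n)$ in \cite{LMP}. The definitions below follow that paper.

\begin{definition}(Zero-density region)
The \emph{zero-density region} is $S_0=\{x\in M: f(x)=0\}$. We assume throughout
that $S_0\neq\emptyset$. The Euclidean distance from $x$ to $S_0$ is denoted by
$\rho(x)$, and $B_t(S_0)=\{x\in\R^d:\rho(x)<t\}$.
\end{definition}

\begin{definition}\label{def:order}(Orders of smoothness)
For $0<t<1$, put
\begin{align*}
\Klo(t)&=\sup\{\alpha>0: f/\rho^\alpha
   \text{ is bounded above on } B_t(S_0)\setminus S_0\},\\
\Kup(t)&=\inf\{\alpha>0: f/\rho^\alpha
   \text{ is bounded away from zero on } B_t(S_0)\setminus S_0\}.
\end{align*}
Their limits as $t\downarrow0$, when they exist, are the \emph{lower} and
\emph{upper orders of smoothness} $\Klo$ and $\Kup$.
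\end{definition}

\subsection{Covering balls and dimension of $S_0$}

\begin{definition}\label{def:balls}(Types of balls)
Let $0<2r\le\epsilon$. An open ball $B_r(x)$ of radius $r$ and center $x\in M$ is
an \emph{$\epsilon$-outside ball} if $\rho(x)\ge\epsilon$. It is an
\emph{$\epsilon$-inside ball} if it meets $S_0$, in which case $\rho(x)<\epsilon$
automatically.
\end{definition}

Unlike \cite{LMP}, we do not require these balls to belong to a given covering.

\begin{definition}\label{def:dim}(Minkowski dimension)
Let $\mathcal N_t(S_0)$ be the least number of open balls of radius $t$ that cover
$S_0$. The \emph{upper Minkowski dimension} of $S_0$ is
\[
d_0=\limsup_{t\downarrow0}\frac{\log\mathcal N_t(S_0)}{\log(1/t)}.
\]
When the limit exists, $d_0$ is the \emph{Minkowski dimension} used in \cite{LMP}.
\end{definition}

For comparison, we recall the three groups of assumptions made in \cite{LMP}.

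\begin{enumerate}
\item[(i)] Global assumptions.

\textbf{A.1.} The density $f$ has support $M$, is continuous on $M$ and is zero
elsewhere.

\textbf{A.2.} The set $S_0$ is connected and lies in the interior of $M$.

\item[(ii)] Local assumptions.

\textbf{A.3.} The quantities $\Klo(t)$ and $\Kup(t)$ exist and are positive for
some $t$, as are the limits $\Klo$ and $\Kup$.

\textbf{A.4.} For constants $L_f,U_f>0$ and all small $t$,
$L_f\rho^{\Kup(t)}\le f\le U_f\rho^{\Klo(t)}$ on $B_t(S_0)\cap M$.

\item[(iii)] Assumptions on coverings.

\textbf{A.5.} The $n$th covering of $M$ has $\asymp n^{d\eta}$ balls, with centers
in $M$ and radius $r(n)\asymp n^{-\eta}$.

\textbf{A.6.} If $S_0$ has Minkowski dimension $d_0<d$, then for each $\theta>0$
the number of these balls meeting $S_0$ is $\lesssim n^{d_0\eta(1+\theta)}$.
\end{enumerate}

Of these, we retain only A.1 and, for part (B) below, the existence of $\Klo>0$.

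\subsection{Main result}

\begin{theorem}\label{thm:main}
Assume A.1. Let the radius and the separation distance satisfy
\begin{equation}\label{eq:rates}
r(n)\asymp n^{-\eta},\qquad \epsilon(n)\asymp n^{-\psi},\qquad
2r(n)\le\epsilon(n),
\end{equation}
where $\eta,\psi>0$, and put
\[
m(n)=\inf\{f(w): w\in M,\ \rho(w)\ge\epsilon(n)\}.
\]
Consider all balls of radius $r(n)$ with centers in $M$.

\smallskip\noindent
(A) If $m(n)\gtrsim n^{-\xi}$ for some $\xi>0$ with $d\eta+\xi<1$, then
\[
\lim_{n\to\infty}P(\text{no $\epsilon(n)$-outside ball is empty})=1.
\]
(B) If $\Klo>0$ exists and $1+d_0\eta-\Klo\eta-d\eta<0$, then
\[
\lim_{n\to\infty}P(\text{every $\epsilon(n)$-inside ball is empty})=1.
\]
\end{theorem}

See Appendix~\ref{app:proof} for the proof. Both events are measurable, because
the centers of the outside balls form a compact set and the union of the inside
balls is open.

Theorem 3.11 of \cite{LMP} asserts the same two limits for the balls of a given
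sequence of coverings. It assumes A.1--A.6 and \eqref{eq:rates}, together with
\[
\psi\le\eta<\frac1d,\qquad \epsilon(n)<1,\qquad m(n)\asymp n^{-\xi},\qquad
0<\xi<\frac{1-2\eta d}{2}.
\]
Its part (A) further requires $1-2\eta d-2\Kup\psi>0$, and its part (B) requires
the same inequality as ours. The bound on $\xi$ gives $d\eta+\xi<\frac12$, and by
A.5 the covering balls have centers in $M$. Hence Theorem~\ref{thm:main} contains
that theorem in full.

Since $S_0$ need not be connected, part (A) already applies to several components.
In part (B), each component may have its own exponents, as in
\cite[Corollary 3.12]{LMP}.

\begin{corollary}
Assume A.1 and \eqref{eq:rates}. Let $S_0$ be a finite disjoint union of compact
sets $S_{0j}$. Suppose that $S_{0j}$ has upper Minkowski dimension $d_{0j}$ and
that $f$ has lower order of smoothness $K_j>0$ with respect to $S_{0j}$. If
$1+d_{0j}\eta-K_j\eta-d\eta<0$ for every $j$, then the conclusion of (B) holds.
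\end{corollary}

\begin{proof}
Every inside ball meets some $S_{0j}$. Apply the argument for (B) with each
$S_{0j}$ in place of $S_0$, and add the finitely many bounds \eqref{eq:B}.
\end{proof}

\section{Non-compact support}\label{sec:noncompact}

For an unbounded support, \cite{LMP} works in a cube centered at the origin that
has mass $1-\delta$, where $\delta$ is fixed or decreases to zero. These cubes are
nested, which is all that our argument requires. The next result therefore
contains Theorems 4.2--4.4 of \cite{LMP}.

\begin{theorem}
Let $f$ be a density on $\R^d$ that vanishes on a compact set $S_0\ne\emptyset$,
and let $M_1\subset M_2\subset\cdots$ be closed $d$-dimensional cubes. Assume
\eqref{eq:rates}, and replace $M$ by $M_n$ both in the definition of $m(n)$ and as
the set of centers. Then (A) and (B) of Theorem~\ref{thm:main} hold.
\end{theorem}

\begin{proof}
The proof of (B) does not involve $M$. In the proof of (A), the bound
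\eqref{eq:shift} holds with $M_n$ in place of $M$ because $M_n\subset M_{kn}$. Let
$\ell_n$ be the side of $M_n$, and cut $M_n$ into cells of side
$\ell_n/\lceil2\sqrt d\,\ell_n/r\rceil$, where $r=r(n)$. Since
$\ell_n\ge\ell_1>0$, this side lies between $r/(4\sqrt d)$ and $r/(2\sqrt d)$ for
large $n$. The cells thus have diameter less than $r$ and volume
$\asymp n^{-d\eta}$. The rest of the proof does not depend on the size of the
cube.
\end{proof}

\section{Sharpness and Connections to Other Areas}\label{sec:connections}

\subsection{The choice of $r,\epsilon$}

For a family of densities that includes Example~\ref{ex:segment}, the conditions
of Theorem~\ref{thm:main} cannot be weakened by any choice of coverings.

\begin{proposition}
Let $S_0$ be a closed cube of dimension $d_0\in\{0,\dots,d-1\}$ in the interior of
$M$, and let $f\propto\rho^K\mathbf 1_M$ with $K>0$. Assume \eqref{eq:rates}. For
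each $n$, fix a covering of $M$ by balls of radius $r(n)$ with centers in $M$. For
the balls of these coverings, the conclusion of (A) holds if and only if
$d\eta+K\psi<1$, and that of (B) holds if and only if $\eta(d-d_0+K)>1$.
\end{proposition}

\begin{proof}
Here $m(n)\gtrsim n^{-K\psi}$ and $\Klo=K$, so Theorem~\ref{thm:main} gives
sufficiency. For necessity, take $n$ large and write $r=r(n)$,
$\epsilon=\epsilon(n)$.

Suppose that $d\eta+K\psi\ge1$. By continuity, some $y\in M$ has
$\rho(y)=\epsilon+r$. A covering ball containing $y$ is an outside ball on which
$\rho<\epsilon+3r<3\epsilon$. Its mass is $\lesssim r^d\epsilon^K\lesssim1/n$. It
is therefore empty with probability at least $(1-C/n)^n$ for a constant $C$, and
this tends to $e^{-C}>0$.

Suppose that $\eta(d-d_0+K)\le1$. Choose $\gtrsim r^{-d_0}$ points of $S_0$ at
mutual distances at least $4r$, and a covering ball containing each. These are
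disjoint inside balls contained in $M$. Fix a hyperplane $H\supset S_0$. Each
chosen ball contains a ball of radius $r/4$ at distance at least $r/2$ from $H$,
and so has mass $\gtrsim r^{d+K}$. Their union has mass
$\gtrsim r^{d-d_0+K}\gtrsim1/n$. It is therefore empty with probability at most
$(1-c/n)^n\le e^{-c}$ for a constant $c>0$.
\end{proof}

\subsection{Connections to Existing Research}

The problem, the detection scheme and the condition in (B) are due to \cite{LMP},
which contains the only earlier proof of the theorem that we know. For outside
balls, that proof distinguishes cases according to whether the ball crosses the
boundary of $M$, and according to which of two lower bounds on $f$ is smaller. It
then applies Hoeffding's inequality and sums over the covering using A.5. Here the
grid removes the first distinction, and the passage from $n$ to $kn$ removes the
second, along with A.4 and $\Kup$. Hoeffding's inequality bounds the probability
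that a set of mass $p$ is empty by $2e^{-np^2/2}$, whereas the direct bound is
$e^{-np}$. This explains the change from $d\eta+\xi<\frac12$ to $d\eta+\xi<1$.

For inside balls, \cite{LMP} adds up the masses of the individual balls using A.6
and applies Bernoulli's inequality. Coverings satisfying A.5 and A.6 are supplied
by a separate construction \cite[Lemma 3.9]{LMP}. Bounding the mass of one
neighborhood of $S_0$ replaces this count, and the construction is no longer
needed.

Both of our estimates are standard in other settings. A union bound over small
sets of guaranteed mass is the usual way to show that a sample is dense. It is
used for manifolds by Niyogi, Smale and Weinberger \cite{NSW}, and with partitions
built from lattice cubes by Alvarado, Krishnamoorthy and Vixie
\cite[Section 3]{AKV}. Closest to \eqref{eq:A} is the covering radius bound of
Reznikov and Saff \cite[proof of Theorem 2.1]{RS}, where the number of sets is
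also controlled by the total mass. Their theorem assumes one lower bound for the
masses of all balls of a given radius, while here the balls near $S_0$ must be
left out. Estimating the volume of a neighborhood by enlarging the balls of a
minimal covering is classical; see Falconer \cite[Proposition 3.2]{Falconer}. Our
contribution is the reduction of the detection theorem to these two estimates,
both of which are proved in full below.

\section{Conclusions}\label{sec:conclusions}

Detection of $S_0$ by empty balls does not depend on how the balls are arranged.
Outside balls are occupied because of the lower bound on $m(n)$. Inside balls are
empty because of the dimension of $S_0$ and the lower order of smoothness of $f$.
Since Theorem~\ref{thm:main} holds for all centers in $M$ simultaneously, the
centers of a covering may even be chosen after the data are seen.

\appendix
\section{Proof of Main Theorem}\label{app:proof}

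Throughout, $n$ is large, $r=r(n)$, and constants depend neither on $n$ nor on the
ball or cell considered.

\subsection*{Part (A) (Outside balls)}

Choose $a,b>0$ with $an^{-\psi}\le\epsilon(n)\le bn^{-\psi}$ for all large $n$,
and fix an integer $k\ge(2b/a)^{1/\psi}$. Then $\epsilon(kn)\le\epsilon(n)/2$. On
an outside ball we have
$\rho\ge\epsilon(n)-r\ge\epsilon(n)/2\ge\epsilon(kn)$. Hence
\begin{equation}\label{eq:shift}
f\ge m(kn)\gtrsim n^{-\xi}
\quad\text{at every point of $M$ that lies in an outside ball.}
\end{equation}

Cut $M$ into closed cubical cells of side $1/\lceil2\sqrt d/r\rceil$. They have
volume $\asymp n^{-d\eta}$ and diameter less than $r$. An outside ball therefore
contains any cell in which its center lies, and by \eqref{eq:shift} that cell has
mass at least $p=cn^{-d\eta-\xi}$, for a constant $c>0$. The masses of the cells
sum to one, so at most $1/p$ cells have mass at least $p$. Each of them is empty
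with probability at most $(1-p)^n\le e^{-np}$. Since $d\eta+\xi<1$,
\begin{equation}\label{eq:A}
P(\text{some outside ball is empty})\le\frac{e^{-np}}{p}
=\frac{n^{d\eta+\xi}}{c}\exp\bigl(-cn^{1-d\eta-\xi}\bigr)\longrightarrow0.
\end{equation}

\subsection*{Part (B) (Inside balls)}

The hypothesis reads $\eta(d-d_0+\Klo)>1$, so we can fix $s>d_0$ and
$0<\alpha<\Klo$ with $\eta(d-s+\alpha)>1$. Every inside ball lies in
$T=B_{2r}(S_0)$.

By Definition~\ref{def:order}, $f\le C\rho^{\alpha'}$ on some fixed neighborhood
$B_t(S_0)$, for a constant $C$ and some $\alpha'>\alpha$. Thus
$f\lesssim r^\alpha$ on $T$. By Definition~\ref{def:dim}, $S_0$ is covered by at
most $r^{-s}$ balls of radius $r$. The concentric balls of radius $3r$ cover $T$,
so $T$ has volume $\lesssim r^{d-s}$. A union bound over the $n$ observations now
gives
\begin{equation}\label{eq:B}
P(\text{some inside ball is not empty})\le n\,\mu(T)\lesssim n\,r^{d-s+\alpha}
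\asymp n^{1-\eta(d-s+\alpha)}\longrightarrow0.
\end{equation}
This proves Theorem~\ref{thm:main}.\qed

\end{document}
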